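# A One-Square Proof of the Risk Bound for Multinomial Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Multinomial dropout samples different features with different probabilities. Its justification is a theorem of Li, Gong and Yang, by which $n$ steps of averaged stochastic gradient descent leave an excess dropout risk of at most $GBr/\sqrt n$. The usual proofs first establish a regret lemma by a recursion over the iterations. In this paper, we prove the theorem, with the same algorithm and the same constant, by expanding one square and taking its expectation. The proof consists of two displays and needs no auxiliary lemma. A second square gives the optimal sampling probabilities. The simplification removes steps from the classical analysis but does not replace its mechanism, and we show that within a natural class of arguments the first square cannot be avoided.

## 1 Introduction

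Dropout regularizes a model by erasing features at random during training. Li, Gong and Yang [7] proposed to draw the surviving features from a multinomial distribution adapted to the data. Their main result, Theorem 1 of [7], bounds the risk of a linear model trained by stochastic gradient descent (SGD) with this noise. The sampling probabilities are then chosen to make the bound small.

In this paper, we give a shorter proof of that theorem. The idea is that each iterate is a multiple of the sum of the earlier gradients. If we add the competing model to the scaled sum of *all* the gradients and square the result, the cross terms are exactly the inner products that convexity controls. The diagonal terms are exactly the quantities that the hypotheses control. The theorem then follows because the square is nonnegative.

The extent of the gain should be stated plainly. The classical proof is already short, and the identity we use is known in another form [10]. Our proof has fewer steps than any we know, but the saving over the best earlier route is modest. A reader who identifies two proofs whenever they add up the same inequalities will see it as a compressed form of the classical one. We did not find a proof that is different in this stronger sense.

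The contributions are the following.

- We prove the risk bound at full strength without a one-step recursion, a telescoping sum, or a gradient of the expected loss.
- We derive the optimal probabilities without multinomial covariances or KKT conditions. We also bound the dropout regularizer itself, where [7] bounds its Taylor approximation.
- We show that the constant is attained, and that every diagonal quadratic bound yielding this constant is the one we use.

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, Section 5 compares the proofs, and the supplement contains the complete arguments.

## 2 Related Work

This section discusses earlier work on dropout and on the analysis of SGD.

Wager et al. [11] interpreted dropout as a regularizer that depends on the data. Multinomial dropout, its risk bound and its optimal probabilities are from [7]. Kukliansky and Shamir [6] had earlier sampled features according to their second moments in attribute-efficient regression.

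The standard analysis of SGD follows the squared distance to a competing model from step to step and telescopes. It appears in Zinkevich [12], in the textbook [9, Chapter 14] and in the handbook [5, Section 9], and it is the analysis used in [7]. Balsubramani [1] studies its exact, equality form. Applying convexity to the sampled losses and then using independence is the online-to-batch argument of Cesa-Bianchi et al. [2]; see also [8, Section 3.1]. The second display of our proof is that argument.

The closest work is by Streeter and McMahan [10, Lemma 2 and Appendix A]. For unconstrained gradient descent in one dimension, they express the cumulative linear loss through the square of the gradient sum. They also observe that the usual regret bound follows by maximizing over the size of that sum. Our identity is the vector form of theirs with the competing model placed inside the square, which makes the maximization unnecessary.

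Viewing a convergence proof as a weighted sum of inequalities plus a square comes from performance estimation [4]. Drori and Taylor [3, Section 4.1] give such a certificate for deterministic Lipschitz convex minimization, and Zoll and Grimmer [13] characterize the optimal fixed-step methods in that setting. Our Proposition 3 is an elementary observation in the same spirit.

## 3 Preliminaries

We use the setting of [7]. Let $(\mathbf x,y)\sim\mathcal P$ be an example with $\mathbf x\in\mathbb R^d$, and let $\mathcal D$ be the distribution of $\mathbf x$. Let $\boldsymbol\epsilon\sim\mathcal M$ be an independent noise vector, and write $\widehat{\mathbf x}=\mathbf x\circ\boldsymbol\epsilon$ for the entrywise product. All norms are Euclidean. For a loss $\ell(z,y)$, the risk and the dropout risk are

$$
\mathcal L(\mathbf w)=\mathrm E[\ell(\mathbf w^\top\mathbf x,y)],
\qquad
\widehat{\mathcal L}(\mathbf w)=\mathrm E[\ell(\mathbf w^\top\widehat{\mathbf x},y)].
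$$

We assume $\mathrm E|\ell(0,y)|<\infty$, so that these risks are finite under the hypotheses below.

**Definition 1 (Multinomial Dropout [7]).** Let $\mathbf p$ be a probability vector with positive entries, and draw $k$ indices independently from $\mathbf p$. If index $i$ is drawn $m_i$ times, set $\epsilon_i=m_i/(kp_i)$.

**The dropout regularizer.** For any loss, define

$$
R_{\mathcal D,\mathcal M}(\mathbf w)=\widehat{\mathcal L}(\mathbf w)-\mathcal L(\mathbf w).
$$

For the logistic loss with $y=\pm1$, this agrees with the formula in [7]. Indeed,

$$
\log(1+e^{-yz})=\log(e^{z/2}+e^{-z/2})-yz/2,
$$

and the linear terms cancel in the difference because $\mathrm E[\epsilon_i]=1$.

## 4 Learning with Multinomial Dropout

We first state the risk bound and then minimize it over the sampling probabilities. Let $(\widehat{\mathbf x}_t,y_t)$, $t=1,\dots,n$, be independent copies of $(\widehat{\mathbf x},y)$. The algorithm is

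$$
\mathbf w_1=0,\qquad
\mathbf w_{t+1}=\mathbf w_t-\eta\,\mathbf g_t,\qquad
\widehat{\mathbf w}_n=\frac1n\sum_{t=1}^n\mathbf w_t .
$$

Here $\mathbf g_t=\ell'(\mathbf w_t^\top\widehat{\mathbf x}_t,y_t)\,\widehat{\mathbf x}_t$, and $\ell'$ is any measurable choice of subgradient in $z$.

**Theorem 1 ([7, Theorem 1]).** *Let $G,B,r>0$. Suppose that $\ell(z,y)$ is convex and $G$-Lipschitz in $z$, and that $\mathrm E\|\widehat{\mathbf x}\|^2\le B^2$. With $\eta=r/(GB\sqrt n)$, every $\mathbf w_*$ with $\|\mathbf w_*\|\le r$ satisfies*

$$
\mathrm E\big[\mathcal L(\widehat{\mathbf w}_n)+R_{\mathcal D,\mathcal M}(\widehat{\mathbf w}_n)\big]
\le
\mathcal L(\mathbf w_*)+R_{\mathcal D,\mathcal M}(\mathbf w_*)+\frac{GBr}{\sqrt n}.
$$

**Remark:** Convexity and $\mathbf w_1=0$ are not written in the statement in [7], but its proof uses both. Section 5.3 shows that neither can be omitted. If $GBr=0$, then either $\mathbf w_*=0$ or $\widehat{\mathcal L}$ is constant, and the bound holds with $\eta=0$. The proof, given in Section 7.1, allows nonsmooth losses, unbounded data and any noise distribution satisfying the moment condition.

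### 4.1 Distribution Dependent Dropout

We now turn to the choice of $\mathbf p$. Nothing in this subsection is needed for Theorem 1. Both sampling-dependent terms of the bound are controlled by one quantity,

$$
V(\mathbf p)=\mathrm E\|\widehat{\mathbf x}-\mathbf x\|^2 .
$$

Put $\sigma_i=\sqrt{\mathrm E[x_i^2]}$ and $S=\sum_i\sigma_i$. We discard features that vanish almost surely, so that every $\sigma_i$ is positive.

**Proposition 1.** *For multinomial dropout, $\mathrm E\|\widehat{\mathbf x}\|^2=\mathrm E\|\mathbf x\|^2+V(\mathbf p)$ and*

$$
V(\mathbf p)=\frac1k\left(\sum_{i=1}^d\frac{\sigma_i^2}{p_i}-\mathrm E\|\mathbf x\|^2\right).
$$

*The unique minimizer of $V$ is $p_i^*=\sigma_i/S$.*

The same quantity bounds the regularizer when the loss is smooth.

**Proposition 2.** *Suppose that the loss in Theorem 1 has a $\beta$-Lipschitz derivative in $z$. For multinomial dropout and every $\mathbf w$,*

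$$
0\le R_{\mathcal D,\mathcal M}(\mathbf w)\le\frac\beta2\,\|\mathbf w\|^2\,V(\mathbf p).
$$

**Remark:** Proposition 1 recovers Propositions 2 and 3 of [7]. For the logistic loss we have $\beta=1/4$, and Proposition 2 gives the bound of [7, Proposition 4] for the exact regularizer. Taking $B^2=\mathrm E\|\widehat{\mathbf x}\|^2$ in Theorem 1 now yields

$$
\mathrm E[\mathcal L(\widehat{\mathbf w}_n)]-\mathcal L(\mathbf w_*)
\le\frac{\beta r^2}{2}V(\mathbf p)+Gr\sqrt{\frac{\mathrm E\|\mathbf x\|^2+V(\mathbf p)}{n}},
$$

and $\mathbf p^*$ minimizes both terms at once.

## 5 Comparison with Earlier Proofs

### 5.1 Steps Removed

Every route below uses the subgradient inequality, independence of the samples and Jensen's inequality. The table lists what each needs in addition.

| Route | Bounding $\sum_t\mathbf g_t^\top(\mathbf w_t-\mathbf w_*)$ | Needs a gradient of $\widehat{\mathcal L}$ |
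|---|---|---|
| Li, Gong and Yang [7] | One-step distance identity, rearrangement, telescoping | Yes |
| [12] followed by [2] | One-step distance bound, rearrangement, telescoping | No |
| [10] in vector form, followed by [2] | Identity for the gradient sum, Cauchy–Schwarz, maximization of a quadratic | No |
| Section 7.1 | One expansion | No |

The saving is possible because the algorithm of [7] has no projection. The step-by-step analysis also covers projected updates, which Theorem 1 does not require.

### 5.2 Uniqueness of the Square

Keep $\eta=r/(GB\sqrt n)$. Suppose one tries to prove Theorem 1 from an inequality

$$
2\eta\sum_{t=1}^n\mathbf g_t^\top(\mathbf w_t-\mathbf u)
\le\mu\|\mathbf u\|^2+\eta^2\sum_{t=1}^n\lambda_t\|\mathbf g_t\|^2,
\qquad \mathbf w_t=-\eta\sum_{s<t}\mathbf g_s, \tag{1}
$$

with nonnegative weights $\mu,\lambda_1,\dots,\lambda_n$. The resulting bound on the excess dropout risk is $\frac12\big(\mu+\frac1n\sum_t\lambda_t\big)\,GBr/\sqrt n$.

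**Proposition 3.** *If (1) holds for all $\mathbf u,\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^d$ and $\mu+\frac1n\sum_t\lambda_t\le2$, then all the weights equal $1$. The two sides of (1) then differ by exactly $\|\mathbf u+\eta\sum_t\mathbf g_t\|^2$.*

**Remark:** Any argument of the form (1) that reaches the stated constant therefore proves the nonnegativity of this particular square. Our proof starts from that fact. The proposition says nothing about arguments of other forms.

### 5.3 Examples

Take $d=1$ and $x=1$, so that $\epsilon=1$ and $R_{\mathcal D,\mathcal M}=0$. In each example $G=B=1$.

**The bound is attained for the stated step size.** Let $\ell(z)=|z-1|$ with $\ell'(1)=1$, and let $w_*=r=1$ and $n=m^2$. The first $m$ iterates are $0,1/m,\dots,(m-1)/m$. The remaining $m^2-m$ alternate between $1$ and $1-1/m$. Hence

$$
\sum_{t=1}^n(1-w_t)=\frac{m+1}2+\frac{m-1}2=m,
$$

and the excess risk is exactly $1/\sqrt n$.

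**Convexity is needed.** Let $\ell(z)=\min\{1,|z-2|\}$ and $w_*=r=2$. The iterates stay at $0$ for every step size. The excess risk is $1$, which exceeds $2/\sqrt n$ for $n\ge5$.

**The initial point matters.** Let $\ell(z)=|z|$, $w_*=0$ and $r=n=1$. Starting from $w_1=2$ gives excess risk $2$, while the bound is $1$.

## 6 Conclusion

We have proved the risk bound for multinomial dropout by expanding a single square and taking its expectation. The argument keeps the algorithm, the hypotheses and the constant of the original, and dispenses with its regret lemma. The optimal sampling probabilities follow from the variance of a sample mean and one more square.

## 7 Supplement

### 7.1 Proof of Theorem 1

The vector $\mathbf g_t$ is a subgradient of $f_t(\mathbf w)=\ell(\mathbf w^\top\widehat{\mathbf x}_t,y_t)$ at $\mathbf w_t$, and $\|\mathbf g_t\|\le G\|\widehat{\mathbf x}_t\|$. Expanding the square and using $\eta\sum_{s<t}\mathbf g_s=-\mathbf w_t$ in the cross terms gives

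$$
\begin{aligned}
0\le\Big\|\mathbf w_*+\eta\sum_{t=1}^n\mathbf g_t\Big\|^2
&=\|\mathbf w_*\|^2+\eta^2\sum_{t=1}^n\|\mathbf g_t\|^2+2\eta\sum_{t=1}^n\mathbf g_t^\top(\mathbf w_*-\mathbf w_t)\\
&\le r^2+\eta^2G^2\sum_{t=1}^n\|\widehat{\mathbf x}_t\|^2+2\eta\sum_{t=1}^n\big(f_t(\mathbf w_*)-f_t(\mathbf w_t)\big).
\end{aligned}
\tag{2}
$$

All terms are integrable, since $\widehat{\mathbf x}_t$, $\mathbf g_t$ and $\mathbf w_t$ have finite second moments. The iterate $\mathbf w_t$ is independent of the $t$-th example, so $\mathrm E[f_t(\mathbf w_t)]=\mathrm E[\widehat{\mathcal L}(\mathbf w_t)]$. By convexity of $\widehat{\mathcal L}$ and the expectation of (2),

$$
\mathrm E[\widehat{\mathcal L}(\widehat{\mathbf w}_n)]-\widehat{\mathcal L}(\mathbf w_*)
\le\frac1n\sum_{t=1}^n\mathrm E\big[f_t(\mathbf w_t)-f_t(\mathbf w_*)\big]
\le\frac{r^2+n\eta^2G^2B^2}{2\eta n}
=\frac{GBr}{\sqrt n}.
$$

This is the claim, because $\widehat{\mathcal L}=\mathcal L+R_{\mathcal D,\mathcal M}$. ∎

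### 7.2 Proof of Proposition 1

Given $\mathbf x$, the vector $\widehat{\mathbf x}$ is the average of $k$ independent copies of $x_I\mathbf e_I/p_I$, where $I\sim\mathbf p$ and $\mathbf e_i$ is the $i$-th basis vector. One copy has mean $\mathbf x$ and expected squared norm $\sum_i x_i^2/p_i$. The average therefore has mean $\mathbf x$ and total variance $\frac1k\big(\sum_i x_i^2/p_i-\|\mathbf x\|^2\big)$. Taking the expectation over $\mathbf x$ gives both formulas. Since $\sum_i p_i=1$,

$$
\sum_{i=1}^d\frac{\sigma_i^2}{p_i}=S^2+\sum_{i=1}^d\frac{(\sigma_i-Sp_i)^2}{p_i},
$$

which is smallest exactly when $p_i=\sigma_i/S$ for all $i$. ∎

### 7.3 Proof of Proposition 2

Put $z=\mathbf w^\top\mathbf x$ and $\Delta=\mathbf w^\top(\widehat{\mathbf x}-\mathbf x)$. Convexity, smoothness and Cauchy–Schwarz give, in this order,

$$
0\le\ell(z+\Delta,y)-\ell(z,y)-\ell'(z,y)\Delta
\le\frac\beta2\Delta^2
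\le\frac\beta2\|\mathbf w\|^2\|\widehat{\mathbf x}-\mathbf x\|^2 .
$$

Take expectations. The linear term vanishes because $\mathrm E[\Delta\mid\mathbf x,y]=0$. ∎

### 7.4 Proof of Proposition 3

Fix $t$ and a unit vector $\mathbf e$. Take $\mathbf u=c\,\mathbf e$, $\mathbf g_t=-\mathbf e/\eta$ and $\mathbf g_s=0$ for $s\ne t$. Then (1) reads

$$
\mu c^2-2c+\lambda_t\ge0\qquad\text{for all }c\in\mathbb R .
$$

At $c=1$ this gives $\mu+\lambda_t\ge2$. The average of these $n$ quantities is at most $2$, so each equals $2$. The nonnegative polynomial above thus vanishes at $c=1$, and so does its derivative. Hence $\mu=1$ and $\lambda_t=1$. The last assertion is the equality in (2) with $\mathbf u$ in place of $\mathbf w_*$. ∎
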